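# A short convergence proof for the inexact generalized PRSM with LQP regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Liu introduced an inexact generalized Peaceman-Rachford splitting method (PRSM) with logarithmic-quadratic proximal (LQP) regularization for variational inequalities over nonnegative orthants. We give a short, self-contained proof of its global convergence under their hypotheses: continuous monotone operators, a solvable problem, summable errors, an LQP parameter in $(0,1)$, and relaxation factors whose sum lies in $(0,2)$. After one block is delayed by one index, the method becomes a one-block method of multipliers for a skew-symmetric perturbation of the operator. Convergence then follows from a single estimate in a diagonal norm. We also recover their ergodic $\mathcal O(1/t)$ bound. Both results concern the scheme that Sun and Liu analyze. Their displayed scheme contains two misprints, and we show that convergence can fail if either is taken literally.

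**MSC:** 90C25; 90C30; 90C33

**Keywords:** Peaceman-Rachford splitting method; LQP regularization; method of multipliers; structured variational inequalities

## 1 Introduction

Let $f:\mathcal R^m_+\to\mathcal R^m$ and $g:\mathcal R^n_+\to\mathcal R^n$ be continuous and monotone, and let $A\in\mathcal R^{l\times m}$, $B\in\mathcal R^{l\times n}$, $b\in\mathcal R^l$. Write $u=(x,y)$, $T(u)=(f(x),g(y))$ and $C=(A\ \ B)$. We consider the problem of finding $u^*\in\Omega=\{u\ge0: Cu=b\}$ with

$$(u-u^*)^\top T(u^*)\ge0,\quad\forall u\in\Omega, \tag{1}$$

and we assume that it has a solution.

With a multiplier $\lambda$ for the equality constraint, the problem becomes $\mathrm{VI}(\mathcal W,Q)$: find $w^*\in\mathcal W=\mathcal R^{m+n}_+\times\mathcal R^l$ with

$$(w-w^*)^\top Q(w^*)\ge0,\quad\forall w\in\mathcal W,\qquad\text{where } w=\begin{pmatrix}u\\ \lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}T(u)-C^\top\lambda\\ Cu-b\end{pmatrix}. \tag{2}$$

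A solution $u^*$ of (1) minimizes the linear function $u\mapsto u^\top T(u^*)$ over $\Omega$. By linear programming duality, the solution set $\mathcal W^*$ of (2) is therefore nonempty.

The alternating direction method of multipliers (ADMM), its generalized form and the strictly contractive PRSM treat $x$ and $y$ in turn [2–4]. The LQP term of Auslender, Teboulle and Ben-Tiba [5] keeps the iterates positive, so that the subproblems become equations. It was combined with ADMM in [6], with inexact ADMM in [7], with generalized ADMM in [8] and with the strictly contractive PRSM in [9]. Sun and Liu [1] brought these features together in the following scheme.

For positive vectors $\bar u,u$, define componentwise

$$\phi(\bar u,u)=\bar u-u+\mu\bigl(u-u^2/\bar u\bigr).$$

Put $\theta=r+\alpha$. The two multiplier updates of one iteration compose to the affine map

$$\begin{aligned}\Lambda_k(x,y)&=\lambda^k-r\beta(Ax+By^k-b)-\beta\bigl[\alpha Ax-(1-\alpha)(By^k-b)+By-b\bigr]\\&=\lambda^k-\theta\beta(Ax+By^k-b)-\beta B(y-y^k).\end{aligned}\tag{3}$$

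The exact subproblem solutions $\bar x^{k+1},\bar y^{k+1}>0$ are defined by

$$f(\bar x^{k+1})-A^\top\hat\lambda^k+R\phi(\bar x^{k+1},x^k)=0,\qquad \hat\lambda^k=\lambda^k-\beta(A\bar x^{k+1}+By^k-b), \tag{4}$$

$$g(\bar y^{k+1})-B^\top\bar\lambda^{k+1}+S\phi(\bar y^{k+1},y^k)=0,\qquad \bar\lambda^{k+1}=\Lambda_k(\bar x^{k+1},\bar y^{k+1}). \tag{5}$$

The new iterate is any triple with $x^{k+1},y^{k+1}>0$ and

$$\|x^{k+1}-\bar x^{k+1}\|\le\nu_k,\qquad\|y^{k+1}-\bar y^{k+1}\|\le\nu_k,\qquad\lambda^{k+1}=\Lambda_k(x^{k+1},y^{k+1}). \tag{6}$$

The parameters are specified in Algorithm 1. Remark 2.1 lists the two misprints of [1] that are corrected here.

The main result of [1], Theorem 3.2 there, is that the iterates converge to a point of $\mathcal W^*$. Its proof follows the prediction-correction pattern, as does the later LQP analysis in [10]. It introduces a predictor and five block matrices, checks a factorization and two positive definiteness claims, and quotes the LQP inequality from [6]. Distances that couple $y$ with $\lambda$ also appear in analyses of generalized ADMM with quadratic proximal terms [11, 12].

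Our proof of convergence needs neither the block matrices nor such a distance. We pair the $x$-equation of iteration $k$ with the $y$-equation of iteration $k-1$. In the variable $p=\lambda+\beta By$, the pair is one step of Rockafellar's proximal method of multipliers [13], with an LQP term and dual step length $\theta$. The coupling between the blocks becomes a skew-symmetric term, which drops out when monotonicity is applied. It remains to use one scalar inequality and to expand one square.

The ingredients have precedents. The variable $p$ is the Douglas-Rachford variable of [2, 3]. Proximal point interpretations of ADMM are given in [3, 14, 15], and a skew-symmetric term is used to obtain triangular resolvent equations in [16]. Lemma 2.1 is the known LQP inequality [5, 6], which we reprove, and the last stage of the proof is the usual quasi-Fejér argument [17]. Our contribution is the reduction in Lemma 3.1, which carries the LQP terms and the errors along, and the proof that results from it.

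Section 2 contains the elementary tools and the algorithm. Section 3 proves convergence and then the ergodic rate. Section 4 gives two examples concerning the misprints, and Section 5 concludes.

## 2 Preliminaries

For a positive definite matrix $D$ we write $\|u\|_D^2=u^\top Du$. The following inequality is the only property of the LQP term that the convergence proof uses.

**Lemma 2.1** *Let $D$ be a positive definite diagonal matrix and $\mu\in(0,1)$. For $\bar u,u>0$ and $v\ge0$,*

$$2(\bar u-v)^\top D\phi(\bar u,u)\ge(1+\mu)\bigl(\|\bar u-v\|_D^2-\|u-v\|_D^2\bigr)+(1-\mu)\|\bar u-u\|_D^2. \tag{7}$$

*Proof* It suffices to treat scalars with $D=1$. We have $\phi(\bar u,u)=(1+\mu)(\bar u-u)-\mu(\bar u-u)^2/\bar u$ and $(\bar u-v)/\bar u\le1$. Hence

$$(\bar u-v)\phi(\bar u,u)\ge(1+\mu)(\bar u-v)(\bar u-u)-\mu(\bar u-u)^2.$$

Now substitute $2(\bar u-v)(\bar u-u)=(\bar u-v)^2-(u-v)^2+(\bar u-u)^2$. □

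For the multiplier we use the expansion of a square: for all $a,e\in\mathcal R^l$,

$$2e^\top(a-\beta e)=\frac{\|a\|^2-\|a-\theta\beta e\|^2}{\theta\beta}-(2-\theta)\beta\|e\|^2. \tag{8}$$

> **Algorithm 1** (Sun and Liu [1])
>
> **Input** $\mu\in(0,1)$; $\beta>0$; $r,\alpha$ with $\theta=r+\alpha\in(0,2)$; positive definite diagonal matrices $R,S$; tolerances $\nu_k\ge0$ with $\sum_k\nu_k<\infty$; and $w^0=(x^0,y^0,\lambda^0)$ with $x^0,y^0>0$.
>
> **For** $k=0,1,\dots$, obtain $w^{k+1}=(x^{k+1},y^{k+1},\lambda^{k+1})$ from (4)–(6).

The range $\alpha\in(0,2)$, $r\in(0,2-\alpha)$ of [1] is included.

**Remark 2.1** The scheme displayed in [1] differs from (3)–(6) in two places.

- It has $(1-\alpha)(By^{k+1}-b)$ where (3) has $(1-\alpha)(By^k-b)$. Equations (13) and (16) and Remark 2.2 of [1] all use the form (3).
- It defines the LQP matrices as $P_k=\operatorname{diag}(1/x_i^k)$ and $Q_k=\operatorname{diag}(1/y_i^k)$. The LQP inequality used there requires $\operatorname{diag}(x_i^k)$ and $\operatorname{diag}(y_i^k)$, which give our $\phi$.

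Thus Algorithm 1 is the method analyzed in [1]. Section 4 shows that both corrections are necessary.

**Remark 2.2** It is known that the subproblems have unique positive solutions [6]. For completeness we include a proof, which is independent of the rest of the paper.

Each subproblem has the form $q(\bar u)+D\phi(\bar u,u)=0$, with $q$ continuous and monotone on an orthant. In each coordinate, $\phi(\cdot,u)$ is an increasing homeomorphism of $(0,\infty)$ onto $\mathcal R$. This gives uniqueness. It also gives a continuous map $\Psi>0$ on the orthant with $D\phi(\Psi(a),u)=-q(a)$.

Fix $L>\|q(u)\|_{D^{-1}}$. By Brouwer's theorem on $\{a\ge0:\|a-u\|_D\le L\}$, there is a point $a=u+\tau(v-u)$ with $v=\Psi(a)$ and $\tau=L/\max\{L,\|v-u\|_D\}$. Since $\phi(v,u)=(v-u)(1+\mu u/v)$ and $q$ is monotone,

$$\|v-u\|_D^2\le(v-u)^\top D\phi(v,u)=-(v-u)^\top q(a)\le-(v-u)^\top q(u).$$

Hence $\|v-u\|_D<L$, so $\tau=1$ and $a=v$ is a solution.

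## 3 Global convergence and convergence rate

Let $D=\operatorname{diag}(R,S)$ and

$$G(u)=T(u)+\beta\begin{pmatrix}A^\top By\\-B^\top(Ax-b)\end{pmatrix}.$$

The added term is affine with a skew-symmetric linear part, so $G$ is continuous and monotone. Whenever $p=\lambda+\beta By$ and $e=Cu-b$, substitution gives

$$G(u)-C^\top(p-\beta e)=\begin{pmatrix}f(x)-A^\top(\lambda-\beta e)\\ g(y)-B^\top\lambda\end{pmatrix}. \tag{9}$$

For $e=0$ this reads $G(u)-C^\top p=T(u)-C^\top\lambda$. Therefore $(u^*,\lambda^*)\in\mathcal W^*$ if and only if $u^*$ and $p^*=\lambda^*+\beta By^*$ satisfy

$$u^*\ge0,\qquad Cu^*=b,\qquad(v-u^*)^\top\bigl(G(u^*)-C^\top p^*\bigr)\ge0,\quad\forall v\ge0. \tag{10}$$

Now delay $y$ by one index. For $k\ge1$, set

$$u^k=(x^k,y^{k-1}),\qquad\bar u^{k+1}=(\bar x^{k+1},\bar y^k),\qquad p^k=\lambda^k+\beta By^k,\qquad e^k=C\bar u^{k+1}-b.$$

In these variables, Algorithm 1 is an inexact method of multipliers for (10).

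**Lemma 3.1** *There are vectors $\xi^k,\eta^k$ with summable norms such that, for $k\ge1$,*

$$G(\bar u^{k+1})-C^\top(p^k-\beta e^k)+D\phi(\bar u^{k+1},u^k)=\xi^k, \tag{11}$$

$$u^{k+1}=\bar u^{k+1}+\eta^k,\qquad p^{k+1}=p^k-\theta\beta(e^k+C\eta^k). \tag{12}$$

*Proof* By (6), $\eta^k=u^{k+1}-\bar u^{k+1}$ has norm at most $\nu_k+\nu_{k-1}$. By (3), $p^{k+1}=p^k-\theta\beta(Cu^{k+1}-b)$. This proves (12).

Next apply (9) at $(\bar u^{k+1},p^k)$, where $\lambda=p^k-\beta B\bar y^k$. The two multipliers on its right side are

$$\lambda-\beta e^k=\hat\lambda^k+2\beta B(y^k-\bar y^k),\qquad\lambda=\bar\lambda^k+\theta\beta A(\bar x^k-x^k).$$

Thus (4) at iteration $k$ and (5) at iteration $k-1$ give (11), with $\|\xi^k\|=\mathcal O(\nu_{k-1})$. □

**Theorem 3.1** *Let $f,g$ be continuous and monotone, and let (1) be solvable. Then every sequence $\{w^k\}$ generated by Algorithm 1 converges to a point of $\mathcal W^*$.*

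*Proof* For $z=(u,p)$, use the diagonal norm

$$\|z\|_E^2=(1+\mu)\|u\|_D^2+\|p\|^2/(\theta\beta).$$

Let $z^k=(u^k,p^k)$ and $\bar z^{k+1}=(\bar u^{k+1},p^k-\theta\beta e^k)$. By Lemma 3.1, the numbers $\epsilon_k=\|\xi^k\|_{D^{-1}}+\|z^{k+1}-\bar z^{k+1}\|_E$ are summable. By (7) and (11), for every $v\ge0$,

$$\begin{aligned}&(1+\mu)\bigl(\|\bar u^{k+1}-v\|_D^2-\|u^k-v\|_D^2\bigr)+(1-\mu)\|\bar u^{k+1}-u^k\|_D^2\\&\qquad\le2(\bar u^{k+1}-v)^\top\bigl[\xi^k-G(\bar u^{k+1})+C^\top(p^k-\beta e^k)\bigr].\end{aligned}\tag{13}$$

Fix any solution $z^*=(u^*,p^*)$ of (10), and put $d_k=\|z^k-z^*\|_E$ and $\bar d_k=\|\bar z^{k+1}-z^*\|_E$. Monotonicity and (10) give

$$(\bar u^{k+1}-u^*)^\top\bigl(G(\bar u^{k+1})-C^\top p^*\bigr)\ge0.$$

Also $C(\bar u^{k+1}-u^*)=e^k$. So for $v=u^*$, the right side of (13) is at most $2\epsilon_k\bar d_k+2(e^k)^\top(p^k-p^*-\beta e^k)$. Using (8) with $a=p^k-p^*$, we obtain

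$$\bar d_k^2+(1-\mu)\|\bar u^{k+1}-u^k\|_D^2+(2-\theta)\beta\|e^k\|^2\le d_k^2+2\epsilon_k\bar d_k. \tag{14}$$

In particular $(\bar d_k-\epsilon_k)^2\le(d_k+\epsilon_k)^2$. Together with the triangle inequality, this gives

$$d_{k+1}-\epsilon_k\le\bar d_k\le d_k+2\epsilon_k.$$

Hence $d_k+3\sum_{i\ge k}\epsilon_i$ is nonincreasing, so $d_k$ converges, and $\bar d_k$ has the same limit. Since $\mu<1$ and $\theta<2$, (14) now yields $\bar u^{k+1}-u^k\to0$ and $e^k\to0$.

The bounded sequence $\{z^k\}$ has a subsequence converging to some $z^\infty=(u^\infty,p^\infty)$. Along it $\bar u^{k+1}\to u^\infty$, so $u^\infty\ge0$ and $Cu^\infty=b$. Passing to the limit in (13) gives

$$0\le(v-u^\infty)^\top\bigl(G(u^\infty)-C^\top p^\infty\bigr),\quad\forall v\ge0.$$

Thus $z^\infty$ solves (10), and we may take $z^*=z^\infty$ above. Then $d_k$ converges and has a subsequence tending to $0$, so $z^k\to z^\infty$. Consequently $x^k$, $y^k$ and $\lambda^k=p^k-\beta By^k$ converge, and the limit of $w^k$ lies in $\mathcal W^*$. □

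We turn to the ergodic estimate of [1, Theorem 3.3]. It is stated in a norm $\|\cdot\|_H$, which can be written as

$$\|w\|_H^2=(1+\mu)\|u\|_D^2+\frac{\|\lambda+\beta By\|^2}{\theta\beta}-2\lambda^\top By. \tag{15}$$

Expanding the square gives the matrix $H$ of [1]; a similar way of writing the coupled terms occurs in [12]. Formula (15) defines a norm because $4\beta\lambda^\top By\le\|\lambda+\beta By\|^2$ and $\theta<2$.

Put $\bar w^{k+1}=(\bar x^{k+1},\bar y^{k+1},\bar\lambda^{k+1})$ and $\hat w^k=(\bar x^{k+1},\bar y^{k+1},\hat\lambda^k)$. By (3), $w^{k+1}-\bar w^{k+1}$ is a fixed linear function of the two errors in (6). So there is a constant $\rho>0$ with $\|w^{k+1}-\bar w^{k+1}\|_H\le\rho\nu_k$ for all $k$. The next proof telescopes as in [1], but obtains the one-step inequality directly from (7) and (8).

**Theorem 3.2** *Under the assumptions of Theorem 3.1, let $\tilde w_t=\frac1{t+1}\sum_{k=0}^t\hat w^k$. For all $t\ge0$ and $w\in\mathcal W$,*

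$$(\tilde w_t-w)^\top Q(w)\le\frac1{t+1}\Bigl(\frac12\|w^0-w\|_H^2+\rho\sum_{k=0}^t\nu_k\|w^{k+1}-w\|_H\Bigr). \tag{16}$$

*Proof* Fix $k$ and $w=(x,y,\lambda)$. Omit the index $k+1$ on barred variables, and set

$$\ell=\lambda^k-\lambda,\quad\bar\ell=\bar\lambda-\lambda,\quad s=B(y^k-y),\quad\bar s=B(\bar y-y),\quad c=A\bar x+By^k-b.$$

By monotonicity, replacing $f(x),g(y)$ with $f(\bar x),g(\bar y)$ can only increase $(\hat w^k-w)^\top Q(w)$. Substituting (4) and (5) then gives

$$(\hat w^k-w)^\top Q(w)\le-(\bar x-x)^\top R\phi(\bar x,x^k)-(\bar y-y)^\top S\phi(\bar y,y^k)+(\ell-\beta c)^\top(c-s)+\bar\ell^\top\bar s.$$

With $a=\ell+\beta s$, the last two terms equal $c^\top(a-\beta c)-\ell^\top s+\bar\ell^\top\bar s$. Moreover $a-\theta\beta c=\bar\ell+\beta\bar s$ by (3). Apply (7) to the first two terms and (8) to $c^\top(a-\beta c)$, and discard the nonpositive remainders. By (15),

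$$\begin{aligned}2(\hat w^k-w)^\top Q(w)&\le\|w^k-w\|_H^2-\|\bar w^{k+1}-w\|_H^2\\&\le\|w^k-w\|_H^2-\|w^{k+1}-w\|_H^2+2\rho\nu_k\|w^{k+1}-w\|_H.\end{aligned}$$

Sum over $k=0,\dots,t$ and divide by $2(t+1)$. □

**Remark 3.1** By Theorem 3.1, (4) and (6), some constant $K$ bounds all $\|w^k\|_H$ and $\|\hat w^k\|_H$. For $w\in\mathcal W$ with $\|w-\tilde w_t\|_H\le1$, the right side of (16) is therefore at most

$$\frac{1}{t+1}\Bigl(\frac12(2K+1)^2+\rho(2K+1)\sum_{k=0}^\infty\nu_k\Bigr).$$

This is the ergodic $\mathcal O(1/t)$ rate of [1].

## 4 Numerical examples

The following examples show that the corrections in Remark 2.1 cannot be omitted. Both use $m=n=l=1$, $R=S=1$ and $\nu_k=0$, and both can be checked by hand.

**Example 4.1** Suppose that $(1-\alpha)(By^{k+1}-b)$ is taken literally, with the correct LQP term. The bracket in (3) then becomes $\alpha(Ax+By-b)$. Take

$$f=g=0,\quad A=0,\quad B=1,\quad b=\tfrac32,\quad\mu=\tfrac25,\quad\beta=12,\quad r=1,\quad\alpha=\tfrac12.$$

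The problem is solvable, and the parameters lie in the range of [1]. The variable $x^k$ is constant, while

$$\phi(y^{k+1},y^k)=\lambda^{k+1}=\lambda^k-12\bigl(y^k-\tfrac32\bigr)-6\bigl(y^{k+1}-\tfrac32\bigr).$$

Since $\phi(2,1)=\frac65$ and $\phi(1,2)=-\frac95$, the pair $(y^k,\lambda^k)$ alternates forever between $(1,-\frac95)$ and $(2,\frac65)$. The literal scheme uses different penalties in its two subproblems. For the restriction that this imposes on the relaxation factor in Douglas-Rachford splitting, see [18].

**Example 4.2** Suppose that $P_k=1/x^k$ and $Q_k=1/y^k$ are taken literally. Let $A=B=b=0$, $g=0$ and $f\equiv15\mu/2$. The $x$-equation is

$$\frac{15\mu}2+x^{k+1}-x^k+\mu\Bigl(x^k-\frac1{(x^k)^2x^{k+1}}\Bigr)=0.$$

The iteration is stationary at $(x,y,\lambda)=(\frac12,1,0)$, whereas the solutions of (1) are exactly the points with $x=0$ and $y\ge0$.

## 5 Conclusions

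After a shift of one index, the inexact generalized PRSM with LQP regularization is an inexact one-block method of multipliers. For solvable problems with continuous monotone operators and summable errors, its convergence follows from the single estimate (14). The conditions $\mu<1$ and $r+\alpha<2$ say exactly that the two remainder terms in that estimate have positive coefficients. The same two elementary relations, (7) and (8), also give the ergodic bound of Sun and Liu.
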